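# Log-concave sampling without a condition number: reduction to optimization and almost-linear time on graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Random coordinate Langevin methods are designed for potentials that are sums of local terms, such as the edges of a graph. Their guarantees need a bounded condition number. We remove this requirement for potentials $f(x)=\sum_{e=1}^m V_e(a_e^\top x)$ in which each $V_e$ is a convex polynomial of bounded degree, a power $c|t-b|^p$ with fixed $p\ge2$, or more generally a convex function whose second derivative satisfies a Remez inequality. The Hessian may vanish at some points and be unbounded at others. There are two main results:

- Sampling from $\exp(-f)$ to high accuracy, from a cold start, reduces to polylogarithmically many convex minimization and least-squares problems with the same vectors $a_e$.
- When the terms are the edges of an arbitrary graph and the data are polynomially bounded, a sample can be drawn in total time $m^{1+o(1)}$.

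The analysis rests on a reverse Cramér–Rao inequality: for these targets, the covariance equals the inverse Fisher information up to polylogarithmic factors in every direction.

## 1. Introduction

Drawing samples from a density $\pi\propto\exp(-f)$ on $\mathbb R^d$ is a basic task in Bayesian statistics, inverse problems and statistical physics. When $d$ is large, $f$ is often a sum of many simple terms. Ding and Li (2021) studied how much computation such structure can save. Their leading example is a graph with one variable per node and one term per edge, where a partial derivative is much cheaper than a gradient. With random coordinates and variance reduction, they reached a cost of order $d^{4/3}$ partial derivatives at fixed accuracy.

Their analysis assumes $\mu I\preceq\nabla^2f\preceq LI$ with $L/\mu$ moderate, and graph models often violate this. Quadratic edges on a path already give $L/\mu\asymp d^2$. For the quartic energy $\sum c_{ij}(x_i-x_j-b_{ij})^4$, or the $p$-Laplacian energies used in label propagation (El Alaoui et al., 2016), $L$ is infinite and $\mu$ may be zero. The same holds for each single edge, so no linear change of variables restores the assumption.

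Optimization has overcome this difficulty: such energies can be minimized in almost-linear time on any graph (Chen et al., 2022). We show that they can be sampled just as fast.

### 1.1 Contribution

We consider
$$
f(x)=\sum_{e=1}^mV_e(a_e^\top x),\qquad \pi\propto\exp(-f).\tag{1}
$$
Our structural assumption concerns each $V_e$ separately. It is unchanged if $V_e$ is multiplied by a positive weight, if its argument is shifted or rescaled, or if a linear term is added. All magnitudes, including the conditioning of the vectors $a_e$, enter the cost only through logarithms.

Firstly, we show that $\pi$ has a quadratic geometry. If each term is weighted by the curvature of $V_e$ near the typical values of $a_e^\top x$, the resulting matrix approximates the inverse covariance and controls a transport inequality.

Secondly, we give an algorithm that finds this geometry while it samples. The right weights depend on the unknown means and variances under $\pi$. Each step uses a Gaussian augmentation on a window around the current point, and leaves the rest of the potential to a minimization routine. The step is biased, but its bias is at most a fixed fraction of its progress, up to a negligible term. The relative entropy therefore decays geometrically to high accuracy.

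| Method | Requirement | Cost |
|---|---|---|
| RCAD/SVRG-U-LMC (Ding and Li, 2021) | $L/\mu$ bounded | $\widetilde O(d^{4/3}/\epsilon^{2/3}+d^{1/2}/\epsilon)$ partial derivatives |
| Gibbs sampler (Ascolani et al., 2024) | $L/\mu$ finite | $\widetilde O(dL/\mu)$ coordinate updates |
| Guo et al. (2026), after OpenAI (2026) | $L$-smooth, log-Sobolev constant $\alpha$ | $(L/\alpha)(dL/\alpha\epsilon)^{o(1)}$ gradients |
| Kook and Vempala (2025) | isotropic, warm start | $\widetilde O(d^2)$ values of $f$ |
| Theorem 4.1 | Assumptions 3.1–3.2 | polylogarithmically many minimizations |
| Theorem 4.2 | the same, on a graph | $m^{1+o(1)}$ total time |

*Table 1. Cost of accuracy $\epsilon$, measured in $W_2$ in the first row and in total variation elsewhere. The third row starts from a stationary point.*

### 1.2 Discussion of the assumptions and of related work

We need access to the individual terms of (1). With only a gradient oracle, sampling takes more than polylogarithmically many queries even when $L/\mu=2$ (Zhou and Suzuki, 2026). We do not cover powers $p<2$, hard constraints, or general two-variable edge terms. The exponent of the logarithm depends on the degree and is not optimized.

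Gaussian fields on graphs can be sampled in nearly linear time with Laplacian solvers (Cheng et al., 2015). Fluctuation bounds for random surfaces with degenerate convex potentials were obtained by Magazinov and Peled (2022). We know of no earlier almost-linear-time sampler for quartic or higher-degree edge potentials on general graphs.

Several of our tools come from earlier work.

- **The step.** It starts as in the proximal sampler (Lee et al., 2021). Gaussian mixture augmentations are classical (Polson and Scott, 2013), and Poisson auxiliary variables appear in Zhang and De Sa (2019). Sampling through randomized optimization problems was proposed by Papandreou and Yuille (2010) and Bardsley et al. (2014).
- **The weights.** They are a variant of Lewis weights (Cohen and Peng, 2015). The outer loop resembles iterative refinement for $p$-norm regression (Adil et al., 2019).
- **The analysis.** We use the shifted chain rule of Altschuler and Chewi (2023), and a transport inequality with a convexity remainder in the spirit of Cordero-Erausquin (2017). Combining Bochner's formula with a Poincaré inequality goes back at least to Cordero-Erausquin et al. (2004). Gaining convexity by Gaussian smoothing follows Bauerschmidt and Bodineau (2019).

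### 1.3 Organization

Section 2 presents the ingredients of the method, and Section 3 the assumptions and classical facts. The algorithms and theorems are in Section 4. Section 5 proves the geometric estimates, Section 6 the convergence, and Section 7 the running time on graphs. Two technical lemmas are proved in the appendix.

## 2. Essential ingredients

For a vector $x$ and a term $e$ we write $x_e=a_e^\top x$. Ordinary coordinates carry the indices $i,j$. We write $c\pm r$ for the interval $[c-r,c+r]$, and $\varphi_s$ for the density of $\mathcal N(0,s)$.

### 2.1 Gaussian vectors

For positive weights $w$, set
$$
Q_w=\sum_ew_ea_ea_e^\top,\qquad \tau_e(w)=a_e^\top Q_w^{-1}a_e .
$$
Then $\tau_e(w)\le1/w_e$, and $\tau_e$ is nonincreasing in every weight. If the $\xi_e$ are independent standard normals, then $Q_w^{-1}\sum_e\sqrt{w_e}\,\xi_ea_e$ has law $\mathcal N(0,Q_w^{-1})$. One such vector costs one weighted least-squares solve.

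The empirical variances of $O(\ell)$ such vectors give estimates $\hat\tau_e\in[\tau_e(w),2\tau_e(w)]$ for all $e$, except with probability $m2^{-\ell}$ (Spielman and Srivastava, 2011).

### 2.2 Gaussian augmentation

Let $V:\mathbb R\to\mathbb R$ be convex with a $\beta$-Lipschitz derivative, and let $\ell\ge2$. Put $T=1/\beta$ and $T_0=2^{-\ell}T$. Given $z\in\mathbb R$, draw $b\sim\mathcal N(z,T)$ and let
$$
P_b(u)=V(b)+V'(b)(u-b)+\tfrac\beta2(u-b)^2\ \ge V(u).
$$
Next draw a Poisson process $\Pi$ of pairs $(u,s)$ with intensity
$$
\varphi_s(u-z)\Big[(P_b-V)(u)\,du\,\delta_T(ds)+\tfrac12V''(u)\mathbf 1_{[T_0,T]}(s)\,du\,ds\Big].\tag{2}
$$
Let $\mathsf S_z$ be the law of $(b,\Pi)$, and define the convex quadratic
$$
g(t)=P_b(t)+\frac{(t-b)^2}{2T}+\sum_{(u,s)\in\Pi}\frac{(t-u)^2}{2s}.\tag{3}
$$

**Lemma 2.1.** *Let $V^\flat=V*\varphi_{T_0}$.*

1. *$\mathsf S_z$ has density $\exp(V^\flat(z)-g(z))$ with respect to a measure that does not depend on $z$. Moreover $0\le V^\flat-V\le2^{-\ell}$.*
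2. *$\mathrm{KL}(\mathsf S_z\|\mathsf S_{z'})\le\ell\beta(z-z')^2$.*
3. *$\mathsf S_z$ can be sampled with $O(1)$ expected operations and evaluations of $V,V',V''$.*

The proof is in Appendix A. By part 1, conditioning on $(b,\Pi)$ replaces the factor $\exp(-V)$ by the Gaussian factor $\exp(-g)$, up to a negligible error.

### 2.3 The shifted chain rule

Let $\mathsf K$ be a Markov kernel and let $(X,X')$ be a coupling of $\nu$ and $\nu'$. Then
$$
\mathrm{KL}(\nu\mathsf K\|\pi\mathsf K)\le\mathrm{KL}(\nu'\|\pi)+\mathbb E\,\mathrm{KL}(\mathsf K_X\|\mathsf K_{X'}).\tag{4}
$$
To see this, draw $\theta\sim\mathsf K_X$ and compare the law of $(X',\theta)$ with $\pi(dx')\mathsf K_{x'}(d\theta)$. Data processing, the chain rule and convexity of relative entropy give (4).

## 3. Notations and classical results

### 3.1 Assumptions

For a compact interval $I$, let $M_e(I)=\max_IV_e''$. Lebesgue measure is denoted by $|\cdot|$.

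**Assumption 3.1.** There are known $\kappa\ge1$ and $q\ge0$ such that each $V_e$ is $C^2$, convex, not affine, and satisfies
$$
\big|\{t\in I:V_e''(t)<\delta^qM_e(I)/\kappa\}\big|\le\delta|I|\qquad\text{for all }I\text{ and }\delta\in(0,1).\tag{5}
$$

A convex polynomial of degree $q+2$ satisfies (5) with $\kappa=4^q$, whatever its coefficients. This follows from the Remez inequality $\max_I|P|\le(4|I|/|E|)^q\sup_E|P|$, valid for $E\subset I$ and $\deg P\le q$. A direct check gives the same constants for $c|t-b|^{q+2}$ with real $q\ge0$. A sum of two admissible functions is admissible with $2\kappa$ in place of $\kappa$.

We use three consequences of (5). Letting $\delta$ increase to $|I|/|J|$ gives
$$
M_e(J)\le\kappa(|J|/|I|)^qM_e(I)\qquad(I\subset J).\tag{6}
$$
Taking $\delta=1/2$ gives a computable bound on the curvature:
$$
\widehat M_e([s,t]):=2^{q+1}\kappa\,\frac{V_e'(t)-V_e'(s)}{t-s},\qquad M_e\le\widehat M_e\le2^{q+1}\kappa M_e .
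$$
Finally, let $D_e(s,t)=\frac12V_e(s)+\frac12V_e(t)-V_e(\frac{s+t}2)$. If $I$ is the interval between $s$ and $t$, then $D_e(s,t)=\frac12\int_I\operatorname{dist}(u,\partial I)V_e''(u)\,du$. Restricting to the middle half of $I$ and taking $\delta=1/4$ gives
$$
D_e(s,t)\ge\frac{|I|^2M_e(I)}{32\cdot4^q\kappa}.\tag{7}
$$

The second assumption only names the size of the input.

**Assumption 3.2.** A number $U\ge2$ is known such that $\sum_ea_ea_e^\top\succeq I/U$, $|V_e'(0)|\le U$, and both $|a_e|$ and $M_e([-1,1])$ lie in $[1/U,U]$.

In particular $d\le m$. For $\epsilon\in(0,1/2)$ set
$$
\ell=\lceil C_0\log(\kappa mU/\epsilon)\rceil,\qquad\eta=m2^{-\ell/8}.
$$
We write $A\lesssim B$ when $A\le(\kappa\ell)^CB$, where $C$ depends only on $q$ and not on $C_0$. We take $C_0=C_0(q)$ large. Then $\ell$ exceeds every fixed constant below, and $\Gamma\eta\le\epsilon^2/10$ for each of the finitely many quantities $\Gamma\lesssim1$ that occur.

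The following objects are used only in the analysis. Let $\bar x$ and $\Sigma$ be the mean and covariance of $\pi$, and put
$$
\sigma_e^2=a_e^\top\Sigma a_e,\qquad M_e^*(\rho)=M_e(\bar x_e\pm\rho),\qquad w_e^*=M_e^*(2\ell\sigma_e),\qquad Q^*=Q_{w^*}.
$$
The distance $W_2$ is always taken in the norm $|x|_{Q^*}=(x^\top Q^*x)^{1/2}$.

**Lemma 3.3.** *The density $\pi$ is well defined and has Gaussian tails. Moreover $\sigma_e,w_e^*\ge2^{-\ell}$, while $\sigma_e$, $|\bar x_e|$ and $\mathrm{KL}(\mathcal N(0,I)\|\pi)$ are at most $2^\ell$.*

The proof is in Appendix B.

### 3.2 Classical results

**(F1)** Marginals of log-concave laws are log-concave. A log-concave variable $Z$ with variance $\sigma^2$ has density at most $1/\sigma$ (Lovász and Vempala, 2007). If $\mathbb P(|Z-c|\le a)\ge2/3$, then $\mathbb P(|Z-c|>ta)\le2^{-t/2}$ for $t\ge1$ (Borell, 1974).

**(F2)** Let $\rho\propto\exp(-h)$ with $h$ convex. For the potentials used below, $\operatorname{Cov}(\rho)^{-1}\preceq\mathbb E_\rho\nabla^2h$ (Cramér–Rao). If $\nabla^2h\succeq\alpha I$ with $\alpha>0$, then $\operatorname{Cov}(\rho)\preceq\mathbb E_\rho[(\nabla^2h)^{-1}]$ (Brascamp–Lieb). In that case the Talagrand and log-Sobolev inequalities also hold in the Euclidean norm:
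$$
\tfrac\alpha2W_2^2(\nu,\rho)\le\mathrm{KL}(\nu\|\rho)\le\tfrac1{2\alpha}\mathbb E_\nu|\nabla\log(\nu/\rho)|^2 .
$$
See Chewi (2026). These facts extend to $C^{1,1}$ potentials by mollification.

**(F3)** The functional $\int\nu\log\nu$ is convex along optimal transport interpolations, in any Euclidean norm (McCann, 1997).

**(F4)** A log-concave law on $\mathbb R^d$ with identity covariance satisfies $\operatorname{Var}(h)\le C\log(2d)\,\mathbb E|\nabla h|^2$ with a universal $C$ (Klartag, 2023).

**(F5)** Let $\mathcal L=\Delta-\nabla f\cdot\nabla$. For $\phi\in C_c^\infty$,
$$
\mathbb E_\pi(\mathcal L\phi)^2=\mathbb E_\pi\|\nabla^2\phi\|_{\rm F}^2+\mathbb E_\pi[\nabla\phi^\top\nabla^2f\,\nabla\phi].
$$
The functions $\mathcal L\phi$ are dense in the mean-zero subspace of $L^2(\pi)$ (Wielens, 1985; Cordero-Erausquin et al., 2004).

## 4. Algorithms and results

### 4.1 Algorithms

The first routine chooses a weight $w_e$ and a radius $r_e$ for each term. It starts from the spread of a few pilot samples, and enlarges each window until Gaussian noise with precision $Q_w$ fits well inside it.

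> **Algorithm 1 (Windows).** Input: pilot points $x^1,\dots,x^\ell$.
>
> **Preparation:** For each $e$, set $c_e=x_e^1$, $r_e=2^{-\ell}+\max_n|x_e^n-c_e|$ and $w_e=2^{-\ell}+\widehat M_e(c_e\pm r_e)$. Mark every term active.
>
> **Run:** While some term is active, compute estimates $\hat\tau_e$ of $\tau_e(w)$. Then, for each active $e$:
> - if $r_e^2\ge\ell^2\hat\tau_e$, mark $e$ inactive;
> - otherwise double $r_e$, and replace $w_e$ by $\max\{w_e,\widehat M_e(c_e\pm r_e)\}$.
>
> **Output:** $(w,r)$.

Until Section 6.3 we assume that all estimates $\hat\tau_e$ lie in $[\tau_e,2\tau_e]$. Since $\tau_e\le2^\ell$, the loop ends within $3\ell$ rounds; we stop it there in any case. The weights only increase, so the output satisfies
$$
\tau_e(w)\le r_e^2/\ell^2\qquad\text{for all }e.\tag{8}
$$

> **Algorithm 2 (One step).** Input: a point $x$ and parameters $(w,r)$.
>
> 1. Draw $y\sim\mathcal N(x,Q_w^{-1})$.
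> 2. Let $\widehat V_e$ equal $V_e$ on $y_e\pm r_e$, continued by its tangent lines outside. Set $\psi_e=V_e-\widehat V_e$ and $\beta_e=w_e+\widehat M_e(y_e\pm r_e)$.
> 3. Independently for each $e$, draw the quadratic $g_e$ of (3) with $(V,\beta,z)=(\widehat V_e,\beta_e,x_e)$.
> 4. Find $\hat x$ that minimizes, to additive error $\eta$, the convex function
> $$F(x')=\sum_eF_e(x'_e),\qquad F_e(t)=\tfrac{w_e}2(t-y_e)^2+g_e(t)+\tfrac12\psi_e(2t-y_e).\tag{9}$$
>
> **Output:** $x^+\sim\mathcal N(\hat x,\Omega^{-1})$, where $\Omega=\sum_e(w_e+g_e'')a_ea_e^\top$.

Each $\psi_e$ is convex, nonnegative, and zero on $y_e\pm r_e$.

> **Algorithm 3 (Sampler).**
>
> **Preparation:** Draw $N\ell+1$ independent particles from $\mathcal N(0,I)$.
>
> **Run:** Repeat $N$ times. Pass the first $\ell$ remaining particles to Algorithm 1 and discard them. Update every other particle by Algorithm 2, with the resulting $(w,r)$ and independent randomness.
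>
> **Output:** The last particle.

### 4.2 Convergence and numerical cost

We count real arithmetic operations, standard scalar random draws, and evaluations of $V_e,V_e',V_e''$ at unit cost.

**Theorem 4.1.** *Suppose Assumptions 3.1–3.2 hold. For a suitable $N=(\kappa\ell)^{O(1)}$, the output of Algorithm 3 is within total variation distance $\epsilon$ of $\pi$. The algorithm uses*
$$
\big(\kappa\log(\kappa mU/\epsilon)\big)^{O(1)}
$$
*minimizations of the form (9), weighted least-squares solves, and products with the matrix of the $a_e$ or its transpose. Its remaining expected cost is $m$ times such a factor. The exponents depend only on $q$.*

Now take a connected graph on the nodes $0,1,\dots,d$ with $m$ edges, and fix $x_0=0$. For $e=(i,j)$ let $a_e^\top x=x_i-x_j$. Edges to node $0$ represent single-site terms.

**Theorem 4.2.** *On any such graph, suppose Assumptions 3.1–3.2 hold with fixed $\kappa,q$ and with $U,1/\epsilon\le m^{O(1)}$. Then a sample within total variation distance $\epsilon$ of $\pi$ can be drawn in expected time $m^{1+o(1)}$.*

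The geometric fact behind both theorems is the following.

**Theorem 4.3.** *Suppose Assumption 3.1 holds and the nonzero vectors $a_e$ span $\mathbb R^d$. Then, with $C$ depending only on $q$,*
$$
\Sigma^{-1}\preceq\mathbb E_\pi\nabla^2f\preceq(2\kappa\log 2d)^C\,\Sigma^{-1}.
$$

**Remark 4.4.** There is also a reduction in the other direction. If $f$ satisfies Assumption 3.1, so does $\lambda f$ for every $\lambda>0$. A sample from $\exp(-\lambda f)$ has expected optimality gap at most $d/\lambda$. A sampler for this class therefore also minimizes $f$ to high accuracy.

## 5. Proof of the geometric estimates

### 5.1 Proof of Theorem 4.3

**Proposition 5.1.** *There is $1\le\Lambda\lesssim1$ such that*
$$
\Sigma^{-1}\preceq\mathbb E_\pi\nabla^2f\preceq\Lambda Q^*\qquad\text{and}\qquad Q^*\preceq\Lambda\Sigma^{-1}.
$$
*In particular, $\sigma_e^2/\Lambda\le\tau_e(w^*)\le\Lambda\sigma_e^2$ and $\sum_ew_e^*\sigma_e^2\le\Lambda d$.*

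*Proof.* By (6), $V_e''(t)\le\kappa w_e^*(1+|t-\bar x_e|/\sigma_e)^q$. The first two inequalities now follow from (F2) and (F1).

For the third, change variables so that $\Sigma=I$. By (F4), the Poincaré constant of $\pi$ is at most $\ell$. Let $\lambda$ be the largest eigenvalue of $Q^*$, with unit eigenvector $u$. By (F5), choose $\phi\in C_c^\infty$ with
$$
\|\mathcal L\phi+u\cdot(x-\bar x)\|_{L^2(\pi)}\le\tfrac12 .
$$
Put $v=\nabla\phi$ and $\bar v=\mathbb E_\pi v$. Integration by parts gives $u\cdot\bar v=-\mathbb E_\pi[\mathcal L\phi\;u\cdot(x-\bar x)]\ge\frac12$. Hence
$$
\sum_ew_e^*\bar v_e^2\ge\lambda/4.\tag{10}
$$
Also $\mathbb E_\pi(\mathcal L\phi)^2\le9/4$. Applying (F5), and the Poincaré inequality to each coordinate of $v$, we get
$$
\sum_e\mathbb E_\pi[V_e''(x_e)v_e^2]\le\tfrac94,\qquad \sum_ew_e^*\operatorname{Var}(v_e)\le\lambda\operatorname{tr}\operatorname{Cov}(v)\le\tfrac94\lambda\ell.\tag{11}
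$$

Set $\gamma=(1152\ell^2)^{-q}/\kappa$ and $E_e=\{x:V_e''(x_e)<\gamma w_e^*\}$. Apply (5) on $\bar x_e\pm2\ell\sigma_e$. The density and tail bounds of (F1) give
$$
\pi(E_e)\le\frac{4\ell}{1152\ell^2}+2^{-\ell/4}\le\frac1{144\ell}.
$$
We have $\bar v_e\,\pi(E_e^c)=\mathbb E[v_e\mathbf 1_{E_e^c}]+\mathbb E[(v_e-\bar v_e)\mathbf 1_{E_e}]$ and $\pi(E_e^c)\ge\frac12$. By Cauchy–Schwarz,
$$
w_e^*\bar v_e^2\le\frac8\gamma\,\mathbb E_\pi[V_e''(x_e)v_e^2]+\frac{8}{144\ell}\,w_e^*\operatorname{Var}(v_e).
$$
Summing over $e$ and using (10)–(11) gives $\lambda/4\le18/\gamma+\lambda/8$. Thus $\lambda\le144/\gamma\lesssim1$. ∎

This proof needs only that $\ell$ is at least a large constant times $\log(2d)$. Taking $\ell$ of that order proves Theorem 4.3.

### 5.2 A transport inequality

Let $B=\{x:|x_e-\bar x_e|\le\ell\sigma_e\text{ for all }e\}$, and let $\pi_B$ be $\pi$ conditioned on $B$. Chebyshev's inequality and (F1) with $a=4\sigma_e$ give $\pi(B)\ge1-\eta$. Hence $\mathrm{KL}(\pi_B\|\pi)\le2\eta$.

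Let $\widetilde V_e$ be the $C^1$ function that equals $V_e$ on $\bar x_e\pm2\ell\sigma_e$ and has second derivative $w_e^*$ elsewhere. Define $\tilde f$ and $\tilde\pi$ from these functions as in (1).

**Lemma 5.2.** *We have $\tilde\pi(B)\ge1-\eta$, and $W_2^2(\nu,\tilde\pi)\lesssim\mathrm{KL}(\nu\|\tilde\pi)$ for every $\nu$.*

*Proof.* For $s\ge\ell$, define $B_s$ like $B$ with $s$ in place of $\ell$. Let $\rho_s$ be $\tilde\pi$ conditioned on $B_s$. It is log-concave, and conditioning it on $B$ gives $\pi_B$. If $\rho_s(B)\ge4/5$, then for every $e$,
$$
\rho_s(|x_e-\bar x_e|\le4\sigma_e)\ge\tfrac45\big(\tfrac{15}{16}-\eta\big)\ge\tfrac23 ,
$$
and (F1) yields $\rho_s(B)\ge1-\eta$. The function $s\mapsto\rho_s(B)$ is continuous and starts at $1$, so it stays at least $1-\eta$. Letting $s\to\infty$ proves the first claim.

For the second, change variables so that $Q^*=I$. Then $0\preceq\nabla^2\tilde f\preceq I$ and $|a_e|^2\ge\sigma_e^2/\Lambda$. Let $X\sim\tilde\pi$ and $Y=X+\xi$, with $\xi$ an independent standard Gaussian. Write $\tilde\pi_y$ for the law of $X$ given $Y=y$. Its potential has Hessian between $I$ and $2I$.

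By Cramér–Rao and (F1), the density of $X_e$ under $\tilde\pi_y$ is at most $\sqrt{2\Lambda}/\sigma_e$. Put $\delta=1/(8\ell\sqrt{2\Lambda})$ and $\gamma'=\delta^q/\kappa$. By (5), the set $\{\widetilde V_e''<\gamma'w_e^*\}$ has length at most $4\ell\sigma_e\delta$, so it has conditional probability at most $1/2$. Therefore $\mathbb E[\nabla^2\tilde f(X)\mid y]\succeq\frac{\gamma'}2I$ for every $y$.

Since $(1+h)^{-1}\le1-h/2$ on $[0,1]$, Brascamp–Lieb gives
$$
\operatorname{Cov}(\tilde\pi_y)\preceq(1-\gamma'/4)I .
$$
The potential of the law $\tilde\pi_Y$ of $Y$ has Hessian $I-\operatorname{Cov}(\tilde\pi_y)$. It is therefore $\gamma'/4$-strongly convex.

Define $\nu_Y$ and $\nu_y$ in the same way from $X\sim\nu$. The chain rule reads
$$
\mathrm{KL}(\nu\|\tilde\pi)=\mathrm{KL}(\nu_Y\|\tilde\pi_Y)+\int\mathrm{KL}(\nu_y\|\tilde\pi_y)\,\nu_Y(dy).
$$
Let $\nu'=\int\tilde\pi_y\,\nu_Y(dy)$. Talagrand's inequality for each $\tilde\pi_y$ gives $W_2^2(\nu,\nu')\le2\mathrm{KL}(\nu\|\tilde\pi)$. The displayed inequalities in (F2) give $W_2(\tilde\pi_y,\tilde\pi_{y'})\le|y-y'|$. Hence
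$$
W_2^2(\nu',\tilde\pi)\le W_2^2(\nu_Y,\tilde\pi_Y)\le\frac8{\gamma'}\mathrm{KL}(\nu\|\tilde\pi).
$$
The triangle inequality finishes the proof. ∎

We will also use the following consequence of (6) and (7):
$$
\rho=|t-\bar x_e|>2\ell\sigma_e,\quad|t^*-\bar x_e|\le\ell\sigma_e\quad\Longrightarrow\quad\rho^2M_e^*(\rho)\lesssim D_e(t,t^*).\tag{12}
$$
Indeed, the interval between $t$ and $t^*$ lies in $\bar x_e\pm\rho$ and has length at least $\rho/2$.

**Proposition 5.3.** *Let $H=\mathrm{KL}(\nu\|\pi)<\infty$. Let $(X,X^*)$ be the optimal coupling of $\nu$ and $\pi_B$, and let $\nu^t$ be the law of $(1-t)X+tX^*$. Then, for $t\in[0,1]$,*
$$
\mathrm{KL}(\nu^t\|\pi)\le(1-t)H+2t\eta,\tag{13}
$$
*and*
$$
\mathbb E\sum_e\Big[D_e(X_e,X_e^*)+w_e^*(X_e-X_e^*)^2\Big]\lesssim H+\eta.\tag{14}
$$

*Proof.* Since $\pi$ has Gaussian tails, $\nu$ has finite second moment. Inequality (13) follows from (F3) and the convexity of $f$. At $t=1/2$, keeping the convexity gap of $f$ gives
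$$
0\le\mathrm{KL}(\nu^{1/2}\|\pi)\le\tfrac12H+\eta-\mathbb E\sum_eD_e(X_e,X_e^*).
$$
This bounds the first part of (14).

The difference $\widetilde V_e(t)-V_e(t)$ is zero on $\bar x_e\pm2\ell\sigma_e$ and at most $\frac12w_e^*(t-\bar x_e)^2$ elsewhere. By (12), $\mathbb E(\tilde f-f)(X)\lesssim H+\eta$. Since $\tilde f=f$ on $B$,
$$
\mathrm{KL}(\nu\|\tilde\pi)=H+\mathbb E(\tilde f-f)(X)+\log\frac{\pi(B)}{\tilde\pi(B)}\lesssim H+\eta .
$$
Also $\mathrm{KL}(\pi_B\|\tilde\pi)=-\log\tilde\pi(B)\le2\eta$. Applying Lemma 5.2 to both $\nu$ and $\pi_B$ gives $W_2^2(\nu,\pi_B)\lesssim H+\eta$, which is the second part. ∎

## 6. Proof of convergence

We first derive an iteration formula that holds for any windows satisfying (8). We then bound its remainder terms for the windows produced by Algorithm 1. Throughout, $\nu$, $H$ and $(X,X^*)$ are as in Proposition 5.3.

### 6.1 Iteration formula

Given $(w,r)$, put $s_e=\max\{r_e,|X_e-\bar x_e|\}$ and
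$$
\mathcal A=\mathbb E\sum_e\big(w_e+M_e^*(s_e)\big)(X_e-X_e^*)^2,\qquad \mathcal B=\mathbb E\sum_er_e^2M_e^*(s_e).
$$

**Theorem 6.1.** *Fix $(w,r)$ satisfying (8). Let $\nu^+$ be the law of the output of Algorithm 2 on input $X\sim\nu$. There is $\Gamma\lesssim1$ such that, for all $t\in[0,1]$,*
$$
\mathrm{KL}(\nu^+\|\pi)\le(1-t/4)H+\Gamma\big(t^2\mathcal A+2^{-\ell}\mathcal B\big)+4\eta .
$$

*Proof.* Let $\theta$ consist of $y$ and all variables drawn in step 3. Let $\mathsf K_x$ be its law given the input $x$. Write $\nu_\theta$ and $\pi_\theta$ for the conditional laws of the input given $\theta$, when the input has law $\nu$ or $\pi$. Expectations refer to the input law $\nu$. Put $H'=\mathrm{KL}(\nu\mathsf K\|\pi\mathsf K)$ and $\hat\rho=\mathcal N(\hat x,\Omega^{-1})$. The chain rule, data processing and convexity give
$$
H=H'+\mathbb E\,\mathrm{KL}(\nu_\theta\|\pi_\theta),\qquad \mathrm{KL}(\nu^+\|\pi)\le H'+\mathbb E\,\mathrm{KL}(\hat\rho\|\pi_\theta).\tag{15}
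$$

*Step 1: the information in $\theta$.* The variable $\xi_e=y_e-X_e$ is independent of $X$, and is a centered Gaussian with variance at most $r_e^2/\ell^2$. By (6), for every $h$,
$$
M_e(y_e\pm|h|)\le\kappa\Big(1+\frac{|\xi_e|+|h|}{r_e}\Big)^qM_e^*(s_e).\tag{16}
$$
Hence $\mathbb E[\beta_e\mid X]\lesssim w_e+M_e^*(s_e)$. The chain rule and Lemma 2.1 give
$$
\mathrm{KL}(\mathsf K_x\|\mathsf K_{x'})\le\sum_e\big(\tfrac12w_e+\ell\,\mathbb E[\beta_e\mid x]\big)(x_e-x'_e)^2 .
$$
Apply (4) with $X'=(1-t)X+tX^*$ and use (13). For some $\Gamma\lesssim1$,
$$
H'\le(1-t)H+2t\eta+\Gamma t^2\mathcal A.\tag{17}
$$

*Step 2: the error of the Gaussian output.* Fix $\theta$ and let $\Psi(x)=\sum_e\psi_e(x_e)$. Let $G(x)$ be $\frac12|x-y|_{Q_w}^2+\sum_eg_e(x_e)$ minus its minimum value, so that $\nabla^2G=\Omega$. By Bayes' rule and Lemma 2.1,
$$
\pi_\theta\propto\exp(-G-\Psi+\chi),\qquad0\le\chi\le m2^{-\ell}\le\eta .
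$$
Let $\rho_G$ be the Gaussian law proportional to $\exp(-G)$, and set $\mathcal G(\rho)=\mathrm{KL}(\rho\|\rho_G)+\mathbb E_\rho\Psi$. Then
$$
\big|\mathrm{KL}(\rho\|\pi_\theta)-\mathcal G(\rho)+\mathcal G(\pi_\theta)\big|\le\eta.\tag{18}
$$
Among laws with mean $z$, the translate of $\rho_G$ has the least relative entropy, namely $G(z)$. With Jensen's inequality, this gives $\mathcal G(\rho)\ge G(z)+\Psi(z)$ whenever $\rho$ has mean $z$.

Let $z$ and $z^\circ$ be the means of $\nu_\theta$ and $\pi_\theta$, and let $\zeta\sim\mathcal N(0,\Omega^{-1})$. Convexity of $\Psi$ gives
$$
\mathcal G(\hat\rho)=G(\hat x)+\mathbb E_\zeta\Psi(\hat x+\zeta)\le G(\hat x)+\tfrac12\Psi(2\hat x-y)+\tfrac12\mathbb E_\zeta\Psi(y+2\zeta).
$$
The first two terms on the right form the objective (9), up to a constant. Compare $\hat x$ with $z^1=\frac34z+\frac14z^\circ$. Since $2z^1-y=\frac12z^\circ+\frac12(3z-2y)$,
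$$
G(z^1)+\tfrac12\Psi(2z^1-y)\le\tfrac34G(z)+\tfrac14\big(G(z^\circ)+\Psi(z^\circ)\big)+\tfrac14\Psi(3z-2y).
$$
Using $\Psi\ge0$ and Jensen's inequality, we obtain
$$
\mathcal G(\hat\rho)\le\tfrac34\mathcal G(\nu_\theta)+\tfrac14\mathcal G(\pi_\theta)+\eta+\mathcal R_\theta,
$$
where
$$
\mathcal R_\theta=\mathbb E\big[\Psi(y+2\zeta)+\Psi(y+3(X-y))\,\big|\,\theta\big].
$$
By (18),
$$
\mathrm{KL}(\hat\rho\|\pi_\theta)\le\tfrac34\mathrm{KL}(\nu_\theta\|\pi_\theta)+3\eta+\mathcal R_\theta.\tag{19}
$$

*Step 3: the remainder.* We have
$$
\psi_e(y_e+h)\le\tfrac12h^2M_e(y_e\pm|h|)\,\mathbf 1_{\{|h|>r_e\}}.
$$
Take $h=2\zeta_e$ or $h=-3\xi_e$. Since $\Omega\succeq Q_w$, in both cases the law of $h$ given $X$ is a mixture of centered Gaussians with variances at most $9r_e^2/\ell^2$. So $\mathbb P(|h|>r_e\mid X)\le2\exp(-\ell^2/18)$. By (16) and Cauchy–Schwarz, $\mathbb E\mathcal R_\theta\lesssim2^{-\ell}\mathcal B$.

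Finally, (15) and (19) give
$$
\mathrm{KL}(\nu^+\|\pi)\le\tfrac34H+\tfrac14H'+3\eta+\mathbb E\mathcal R_\theta .
$$
Inserting (17) proves the theorem. ∎

### 6.2 The cost of the windows

The chosen weights can be far from $w^*$. The next lemma shows that the resulting cost is controlled by the current relative entropy.

**Lemma 6.2.** *Let $(w,r)$ be produced by Algorithm 1 from $\ell$ independent samples of $\nu$. Averaging over these samples and the estimates $\hat\tau_e$,*
$$
\mathbb E\mathcal A\lesssim H+\eta,\qquad\mathbb E\mathcal B\lesssim H+m .
$$

*Proof.* Let $(X^n,X^{n*})$, $0\le n\le\ell$, be independent copies of the optimal coupling. Copy $0$ is $(X,X^*)$, and $X^1,\dots,X^\ell$ are the pilots. Put
$$
\mathcal D_e=\sum_{n=0}^\ell\Big[D_e(X_e^n,X_e^{n*})+w_e^*(X_e^n-X_e^{n*})^2\Big].
$$
By (14), $\mathbb E\sum_e\mathcal D_e\lesssim H+\eta$. Also put
$$
\rho_e=\max\Big\{2\ell\sigma_e,\ \max_{0\le n\le\ell}|X_e^n-\bar x_e|\Big\},\qquad S_e=\max\{\rho_e,r_e\}.
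$$
Then $s_e\le S_e$ and $|X_e-X_e^*|\le2S_e$. Every window tried for $e$ lies in $\bar x_e\pm2S_e$, and $2^{-\ell}\le w_e^*$. Hence $w_e\lesssim M_e^*(S_e)$.

*Step 1: weights that start too small.* Set $\gamma=(64\ell)^{-q}/\kappa$. Call $e$ *deficient* if its initial weight is below $\gamma w_e^*$. We claim that
$$
\mathbb E\sum_{e\text{ deficient}}w_e^*\sigma_e^2\lesssim H+\eta.\tag{20}
$$
Each $X_e^{n*}$ has density at most $2/\sigma_e$. Except with probability $2^{1-\ell}$, the points $X_e^{1*},\dots,X_e^{\ell*}$ therefore span an interval of length at least $\sigma_e/8$.

Suppose that they do, and that $|X_e^n-X_e^{n*}|\le\sigma_e/32$ for every pilot. Then the pilots span an interval of length at least $\sigma_e/16$ inside $\bar x_e\pm2\ell\sigma_e$. By (6), $e$ is not deficient.

Thus, outside the exceptional event, a deficient term has $w_e^*\sigma_e^2\le1024\,\mathcal D_e$. By Proposition 5.1, the exceptional events contribute at most $2^{1-\ell}\Lambda d\lesssim\eta$. This proves (20).

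*Step 2: windows that end too large.* Choose $K\lesssim1$ with $K\ge6\ell$ and $K^2\ge16\ell^2\Lambda/\gamma$. Call $e$ *large* if $S_e>K\sigma_e$. We claim that
$$
\mathbb E\sum_{e\text{ large}}S_e^2M_e^*(S_e)\lesssim H+\eta.\tag{21}
$$

If $e$ is large and $r_e\le3\rho_e$, then $\rho_e>2\ell\sigma_e$, so $\rho_e=|X_e^n-\bar x_e|$ for some $n$. By (6) and (12), $S_e^2M_e^*(S_e)\lesssim\mathcal D_e$.

Now let $e$ be large with $r_e>3\rho_e$, so that $S_e=r_e$. The initial radius was at most $2^{-\ell}+2\rho_e\le3\rho_e$, so it was doubled at least once. Let $\mathcal C_k$ be the set of such terms whose last doubling occurred in round $k$. Let $w^k$ be the weights at the start of that round, and abbreviate $Q=Q_{w^k}$ and $\tau_e=\tau_e(w^k)$.

For $e\in\mathcal C_k$, the test in round $k$ failed, so $r_e^2<8\ell^2\tau_e$. Also $c_e\pm r_e/2\subset\bar x_e\pm r_e$, so $M_e^*(r_e)\lesssim w_e^k$ by (6). Therefore
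$$
S_e^2M_e^*(S_e)\lesssim w_e^k\tau_e,\qquad \tau_e>2\Lambda\sigma_e^2/\gamma\qquad(e\in\mathcal C_k).\tag{22}
$$

Let $Q'=\sum_{e\text{ deficient}}w_e^*a_ea_e^\top$. Since the weights only increase, $Q+Q'\succeq\gamma Q^*$. By Proposition 5.1, for every $e$,
$$
\tau_e':=a_e^\top(Q+Q')^{-1}a_e\le\Lambda\sigma_e^2/\gamma .
$$
Thus $\tau_e\le2(\tau_e-\tau_e')$ on $\mathcal C_k$, while $\tau_e\ge\tau_e'$ for all terms. It follows that
$$
\begin{aligned}
\sum_{e\in\mathcal C_k}w_e^k\tau_e
&\le2\sum_ew_e^k(\tau_e-\tau_e')
=2\operatorname{tr}\big[I-Q(Q+Q')^{-1}\big]\\
&=2\operatorname{tr}\big[Q'(Q+Q')^{-1}\big]
\le\frac{2\Lambda}\gamma\sum_{e\text{ deficient}}w_e^*\sigma_e^2 .
\end{aligned}
$$
Summing over at most $3\ell$ rounds and using (20) and (22) proves (21).

*Step 3: conclusion.* By (21), the large terms contribute $\lesssim H+\eta$ to both $\mathbb E\mathcal A$ and $\mathbb E\mathcal B$. Every other term has $M_e^*(S_e)\lesssim w_e^*$. Its summand in $\mathcal A$ is then $\lesssim\mathcal D_e$, and its summand in $\mathcal B$ is $\lesssim w_e^*\sigma_e^2$. Proposition 5.1 and $d\le m$ complete the proof. ∎

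### 6.3 Proof of Theorem 4.1

Consider first an ideal run, in which any estimate $\hat\tau_e$ outside $[\tau_e,2\tau_e]$ is replaced by $\tau_e$. Condition on the histories of the particles discarded in the first $k$ iterations, and on the randomness used so far by Algorithm 1. By induction, the remaining particles are independent with a common law $\nu_k$. Put $H_k=\mathrm{KL}(\nu_k\|\pi)$.

Theorem 6.1 and Lemma 6.2 give, for some $1\le\Gamma\lesssim1$,
$$
\mathbb EH_{k+1}\le\big(1-t/4+\Gamma t^2+\Gamma2^{-\ell}\big)\mathbb EH_k+6\Gamma\eta .
$$
Take $t=1/(8\Gamma)$. By the choice of $C_0$, the coefficient of $\mathbb EH_k$ is at most $1-1/(128\Gamma)$. With $N=\lceil256\Gamma\ell\rceil$, Lemma 3.3 yields
$$
\mathbb EH_N\le2^\ell\exp(-2\ell)+768\Gamma^2\eta\le\epsilon^2/2 .
$$
By convexity and Pinsker's inequality, the ideal output is within total variation distance $\epsilon/2$ of $\pi$. The actual and ideal runs differ with probability at most $3\ell Nm2^{-\ell}\le\epsilon/2$.

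There are $N$ calls to Algorithm 1, each using $O(\ell^2)$ Gaussian vectors. There are $O(N^2\ell)$ calls to Algorithm 2, each using two Gaussian vectors, one minimization, and $m$ applications of Lemma 2.1. This gives the stated cost. ∎

## 7. Proof of the running time on graphs

We apply Theorem 4.1 with accuracy $\epsilon/2$ and implement its two subroutines. Here $\ell=O(\log m)$, and *polynomial* means at most $m^{O(1)}$. There are only polylogarithmically many calls, so each may fail with a small inverse-polynomial probability.

**Gaussian vectors.** Each precision matrix $Q$ is a graph Laplacian with the row and column of node $0$ removed. For inverse-polynomial $\delta$, with high probability and in time $m\log^{O(1)}m$, one can construct and apply a symmetric linear operator $Z$ with
$$
(1-\delta)Q^{-1}\preceq Z\preceq(1+\delta)Q^{-1}
$$
(Spielman and Teng, 2014; Kyng and Sachdeva, 2016). Using $Z$ in Section 2.1 produces the law $\mathcal N(0,ZQZ)$. Its total variation distance from $\mathcal N(0,Q^{-1})$ is $O(\delta\sqrt d)$.

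**Size of the minimization problems.** In the ideal run, $\mathbb EH_k\le2^\ell+1$ for all $k$. By Lemmas 3.3 and 6.2, (14) and Markov's inequality, all radii and particle positions are polynomial, except with small inverse-polynomial probability. By (6), so are the weights.

Since $\beta_e\ge w_e\ge2^{-\ell}$, the same holds for $y$, the $\beta_e$, and the coefficients of the $g_e$. We stop and return an arbitrary point if these bounds fail.

Otherwise each $F_e$ in (9) is $2^{-\ell}$-strongly convex, and $|F_e'(t)|\le m^{O(1)}(1+|t|)^{q+1}$. Hence there are polynomial $R$ and $R'$ such that $\{F\le F(0)+1\}\subset\{\max_e|x_e|\le R\}$ and each $F_e$ is $R'$-Lipschitz on $[-3R,3R]$.

**Reduction to minimum-cost flow.** Take $R$ and a small inverse-polynomial mesh $h$ to be powers of two. Start from $x=0$. Given $x\in h\mathbb Z^d$ in the sublevel set above, let $\widetilde F_e$ be the piecewise linear interpolant of $F_e$ at the knots
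$$
x_e,\qquad x_e+2^kh,\qquad x_e-2^kh\qquad(h\le2^kh\le2R),
$$
with value $+\infty$ beyond the last knots. Then $\widetilde F_e\ge F_e$, and for $|\Delta|\le2R$,
$$
\widetilde F_e(x_e+\Delta/2)\le\tfrac12F_e(x_e)+\tfrac12F_e(x_e+\Delta)+R'h .
$$
For $|\Delta|<h$ this follows from the Lipschitz bound. For $|\Delta|\ge h$ there is a knot between $x_e+\Delta/2$ and $x_e+\Delta$, and it follows from convexity.

Round the slopes down to multiples of $h$, keeping the value at $x_e$. This preserves convexity and changes each $\widetilde F_e$ by at most $2Rh$. Let $x'$ minimize the sum of the rounded functions. Comparing $x'$ with the midpoint of $x$ and the minimizer of $F$ gives
$$
F(x')-\min F\le\tfrac12\big(F(x)-\min F\big)+m(R'+4R)h .
$$
For small enough $h$, the iterates stay in the sublevel set and reach accuracy $\eta$ in $O(\log m)$ rounds.

Each rounded problem is the dual of a minimum-cost flow problem with one arc per knot (Ahuja et al., 2003). The cost of an arc is the position of its knot, and its capacity is the jump in slope. The two end knots give uncapacitated arcs. After scaling by $1/h$, there are $O(m\log m)$ arcs with polynomial integer data.

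Such a problem is solved exactly, with high probability, in time $m^{1+o(1)}$ (Chen et al., 2022). Integer optimal node potentials, which give $x'\in h\mathbb Z^d$, are then found by one shortest-path computation in the residual network. This takes nearly linear time (Bernstein et al., 2022).

The total expected time is $m^{1+o(1)}$, and the additional errors sum to at most $\epsilon/2$. This proves Theorem 4.2. ∎

## Appendix A. Proof of Lemma 2.1

We have $P_b*\varphi_T=P_b+\frac12$ and $\partial_s(V*\varphi_s)=\frac12V''*\varphi_s$. The total mass of the intensity (2) is therefore
$$
\big[P_b+\tfrac12-V*\varphi_T\big](z)+\big[V*\varphi_T-V^\flat\big](z)=P_b(z)+\tfrac12-V^\flat(z).
$$
Up to factors that do not depend on $z$, the likelihood of $(b,\Pi)$ is
$$
\varphi_T(b-z)\,\exp\big(V^\flat(z)-P_b(z)\big)\prod_{(u,s)\in\Pi}\varphi_s(u-z)\ \propto\ \exp\big(V^\flat(z)-g(z)\big).
$$
Convexity and smoothness give $0\le V^\flat-V\le\beta T_0/2$. This proves part 1.

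Since $0\le(P_b-V)(u)\le\frac\beta2(u-b)^2$, the expected number of points with $s=T$ is at most $1$. Hence
$$
\mathbb E_zg''\le2\beta+\beta+\frac\beta2\int_{T_0}^T\frac{ds}s\le2\ell\beta .
$$
By part 1,
$$
\mathrm{KL}(\mathsf S_z\|\mathsf S_{z'})=\mathbb E_z[g(z')-g(z)]-V^\flat(z')+V^\flat(z).
$$
As a function of $z'$, this is smooth, nonnegative and zero at $z$, so its derivative vanishes at $z$. Its second derivative is at most $\mathbb E_zg''$. This proves part 2.

For part 3, obtain the points with $s=T$ by thinning a Poisson process with intensity
$$
\beta\big[(u-z)^2+(z-b)^2\big]\varphi_T(u-z)\,du .
$$
Its expected mass is $2$, and its points are translates of scaled normal or signed $\chi_3$ variables. Obtain the other points by thinning $\frac\beta2\varphi_s(u-z)\mathbf 1_{[T_0,T]}(s)\,du\,ds$, whose mass is at most $1/2$. ∎

## Appendix B. Proof of Lemma 3.3

Subtract constants so that $V_e(0)=0$. Below, $P$ denotes a quantity $(\kappa mU)^{C(q)}$ that may grow from line to line.

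By (6), $V_e''(t)\le\kappa U(1+|t|)^q$, so $f(x)\le P(1+|x|)^{q+2}$. For $|t|\ge1$, convexity together with (6) and (7) gives
$$
V_e(t)-V_e'(0)t\ge2D_e(0,t)\ge t^2/P .
$$
Hence $f(x)\ge|x|^2/P-P$. So $\pi$ is well defined, has Gaussian tails, and its normalizing constant is at most $\exp(P)$. With the upper bound on $f$, this gives $\mathrm{KL}(\mathcal N(0,I)\|\pi)\le P$.

Convexity and integration by parts give $\mathbb E_\pi f\le\mathbb E_\pi[x\cdot\nabla f]=d$. Therefore $\mathbb E_\pi|x|^2\le P$, and $\sigma_e,|\bar x_e|\le P$. By (F1), $\mathbb E_\pi V_e''(x_e)\le P$. Cramér–Rao then gives $\Sigma\succeq I/P$, so $\sigma_e\ge1/P$.

Finally, apply (6) with $I=\bar x_e\pm\sigma_e$ and with $J$ the smallest interval containing $I$ and $[-1,1]$. This gives $w_e^*\ge1/P$. For large $C_0$ we have $P\le2^\ell$. ∎

## References

- D. Adil, R. Kyng, R. Peng, S. Sachdeva. Iterative refinement for $\ell_p$-norm regression. *SODA*, 2019.
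- R. Ahuja, D. Hochbaum, J. Orlin. Solving the convex cost integer dual network flow problem. *Management Science*, 2003.
- J. Altschuler, S. Chewi. Shifted composition I: Harnack and reverse transport inequalities. Preprint, 2023.
- F. Ascolani, H. Lavenant, G. Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858, 2024.
- J. Bardsley, A. Solonen, H. Haario, M. Laine. Randomize-then-optimize. *SIAM J. Sci. Comput.*, 2014.
- R. Bauerschmidt, T. Bodineau. A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.*, 2019.
- A. Bernstein, D. Nanongkai, C. Wulff-Nilsen. Negative-weight single-source shortest paths in near-linear time. *FOCS*, 2022.
- C. Borell. Convex measures on locally convex spaces. *Ark. Mat.*, 1974.
- L. Chen, R. Kyng, Y. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *FOCS*, 2022.
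- D. Cheng, Y. Cheng, Y. Liu, R. Peng, S.-H. Teng. Efficient sampling for Gaussian graphical models via spectral sparsification. *COLT*, 2015.
- S. Chewi. *Log-Concave Sampling*. Book draft, 2026.
- M. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.
- D. Cordero-Erausquin. Transport inequalities for log-concave measures, quantitative forms, and applications. *Canad. J. Math.*, 2017.
- D. Cordero-Erausquin, M. Fradelizi, B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.*, 2004.
- Z. Ding, Q. Li. Langevin Monte Carlo: random coordinate descent and variance reduction. *JMLR* 22, 2021.
- A. El Alaoui, X. Cheng, A. Ramdas, M. Wainwright, M. Jordan. Asymptotic behavior of $\ell_p$-based Laplacian regularization in semi-supervised learning. *COLT*, 2016.
- W. Guo, B. Yuan, Y. He, J. Liang, M. Tao, Y. Chen. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442, 2026.
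- B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.
- Y. Kook, S. Vempala. Sampling and integration of logconcave functions by algorithmic diffusion. *STOC*, 2025.
- R. Kyng, S. Sachdeva. Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. *FOCS*, 2016.
- Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.
- L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
- A. Magazinov, R. Peled. Concentration inequalities for log-concave distributions with applications to random surface fluctuations. *Ann. Probab.*, 2022.
- R. McCann. A convexity principle for interacting gases. *Adv. Math.*, 1997.
- OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.
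- G. Papandreou, A. Yuille. Gaussian sampling by local perturbations. *NeurIPS*, 2010.
- N. Polson, J. Scott. Data augmentation for non-Gaussian regression models using variance-mean mixtures. *Biometrika*, 2013.
- D. Spielman, N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 2011.
- D. Spielman, S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.*, 2014.
- N. Wielens. The essential self-adjointness of generalized Schrödinger operators. *J. Funct. Anal.*, 1985.
- R. Zhang, C. De Sa. Poisson-minibatching for Gibbs sampling with convergence rate guarantees. *NeurIPS*, 2019.
- H. Zhou, T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813, 2026.
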